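\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\sect}{\mathrm{sect}}
\newcommand{\kk}{\mathring{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\interior}{int}
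\DeclareMathOperator{\diam}{diam}

\title{Stability and Convergence Order of Kernel Zubov--Koopman Estimation for Tapered Systems on Separated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's kernel Zubov--Koopman estimator recovers the Zubov function of an exponentially stable equilibrium, and with it the domain of attraction (DOA), from noise-free snapshots. Its known error bound requires a large running cost and loses one order in the fill distance $h$. It loses a further fraction of the exponent when the operator has norm above one on the kernel space.
We analyze the same estimator for a sufficiently smooth vector field that vanishes near the boundary of the state space, a Mat\'ern or wide Wendland kernel of Sobolev order $s$, a separated sample, a small ridge parameter, and a sampling interval above a threshold independent of $h$.
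For every smooth positive definite cost, the learned matrix then has spectral radius at most $1/4$. If the Zubov function is $\nu$-H\"older, the error at $x\in\R^d$ is $O(h^{\min\{\nu,s-d/2\}}|x|)$, with a logarithm when $\nu=s-d/2$. On every compact subset of the DOA it is $O(h^{s-d/2}|x|)$.
When the H\"older exponent is below $s-d/2$, no expansion in the same kernel sections converges with a larger exponent.
For $s>1+d/2$, a preprocessing step extends the global bound to every sampling interval. Without the taper, the separation and the threshold, we still remove the large-cost condition and the loss of one order from the original bound.
\end{abstract}

\section{Introduction}
The domain of attraction (DOA) of a stable equilibrium consists of the initial states whose orbits converge to it. Zubov's method \cite{zubov} represents this set as the positivity set of one function $\zeta$, obtained by accumulating a running cost along orbits. The function solves a first-order PDE, which has been studied in the viscosity sense \cite{cgw} and solved with neural networks \cite{liu}. When the vector field is unknown, $\zeta$ has to be learned from trajectories. Meng, Zhou and Liu \cite{meng} observed that it is a fixed point of a cost-weighted Koopman operator, the \emph{Zubov--Koopman operator} $Z$, so that linear regression can be used.

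Tang \cite{tang} learned $Z$ on the reproducing kernel Hilbert space (RKHS) $\HH$ of a linear--Sobolev kernel and obtained a closed-form estimate of $\zeta$. Write $h$ for the fill distance, $s$ for the Sobolev order, $p=s-d/2$, and $b$ for the norm of $Z$ on $\HH$. Suppose that the cost dominates the growth rate of $|x|$ away from the equilibrium, that the state space is star-shaped, and that $p>1$. Then Theorem 4.7 and Lemma 4.6 of \cite{tang} bound the error at $x$ by
\begin{equation}\label{eq:old}
Ch^{p-1}|x|\quad(b<1),\qquad\qquad Ch^{\theta(p-1)}\log(1/h)\,|x|\quad(b\ge1),
\end{equation}
where $\theta\le 1$ decreases as $b$ grows. In the second case the iteration must be stopped after a tuned number of steps. This case is unavoidable whenever $1-\zeta\notin\HH$, and $\zeta$ often has limited smoothness across the boundary of the DOA. The result thus leaves open whether the learned iteration is stable, and what its convergence order is.

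Related estimates exist for the unweighted Koopman operator. One-step uniform bounds for kernel extended dynamic mode decomposition were proved in \cite{kohne}, and bounds proportional to the state in \cite{bold}. The linear--Sobolev kernel, due to Tang and Ye, was used for Lyapunov functions in \cite{tangye}. The recent paper \cite{tangbanach} proves a one-step uniform bound of order $h^p$ for this kernel, and spectral convergence for a different, smoothed estimator.

Our approach draws on two older ideas. In approximate dynamic programming, value iteration converges when the discount factor times the maximum norm of the approximation operator is below one \cite{tvr}. Radial basis interpolation need not be nonexpansive in that norm, and Junge and Schreiber \cite{junge} replaced it by Shepard's method. In approximation theory, Lebesgue constants of certain kernels on compact manifolds are known to be bounded \cite{hnw}, and $L^2$ stability is known on domains \cite{dms,ehring}. The kernel of \cite{tang} degenerates at the origin, and the relevant norm is singular there. We prove the stability estimate needed in this setting by an interior energy argument in the style of Nitsche and Schatz \cite{ns}. Our lower bound follows the classical pattern of Bernstein-type inverse theorems; see \cite{wenzel} for recent ones on kernel approximation.

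\paragraph{Technical contributions.} The estimator of \cite{tang} is left unchanged, except for the preprocessing in (iv).
\begin{enumerate}
\item Assuming, as in \cite{tang}, that $Z$ is bounded on $\HH$, we replace $p-1$ by $p$ in \eqref{eq:old} for a suitably small ridge parameter. The large-cost condition, star-shapedness and $p>1$ are not needed (Proposition \ref{prop:general}).
\item The main result, Theorem \ref{th:main}, removes $b$, $\theta$ and early stopping. It assumes a smooth cost, a sufficiently smooth vector field that vanishes near the boundary, a Mat\'ern-type kernel, a separated sample, a small ridge parameter, and a sampling interval $\Delta t\ge\Delta t_0$, with $\Delta t_0$ independent of $h$. The learned matrix is then stable. The error is $O(h^{\min\{\nu,p\}}|x|)$ if $\zeta$ is $\nu$-H\"older, with a logarithm at $\nu=p$. On compact subsets of the DOA it is $O(h^p|x|)$, however small the cost is.
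\item In the same setting, if the H\"older exponent $\nu_*$ of $\zeta$ is below $p$, then $\nu_*$ is the exact convergence exponent. No other choice of coefficients in the kernel expansion does better (Theorem \ref{th:lower}).
\item For $p>1$, composing the learned one-step map gives the global bound of (ii) for data with any sampling interval (Corollary \ref{cor:chain}).
\end{enumerate}
Any sufficiently dense sample can be thinned to a separated one. Without separation, the learned matrix can be unstable for every $\Delta t$ (Proposition \ref{prop:cluster}).

\paragraph{Organization and notation.} Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:operator} treats the exact operator. Section \ref{sec:learning} contains the error analysis. Two benchmark systems are worked out in Section \ref{sec:examples}, and Section \ref{sec:concl} concludes. Proofs are collected in the Appendix.

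We write $\B(a,r)$ for an open ball and $r(\cdot)$ for the spectral radius. Sans-serif letters denote vectors and matrices indexed by the sample. The constants $c,C>0$ may depend on the system, the cost, the kernel, $\Delta t$ and other fixed parameters. They never depend on the particular sample, the ridge parameter or the truncation level.

\section{Preliminaries}\label{sec:prelim}
Let $S^t$ be the flow of $\dot x=f(x)$ on $\X\subset\R^d$. The DOA is $\A=\{x\in\X: S^t(x)\to0\}$.

\begin{assumption}[State space and cost]\label{as:X}
The set $\X$ is the closure of a bounded Lipschitz domain, is forward invariant, and has $0$ in its interior. The field $f$ is $C^1$, $f(0)=0$, and the largest real part of an eigenvalue of $\D f(0)$ is $-\beta<0$. The cost $\omega$ is continuous, and $0<\omega(x)\le C|x|$ on $\X\setminus\{0\}$.
\end{assumption}
We put $\omega_0=\min_{\X\setminus\A}\omega>0$, with $\omega_0=\infty$ if $\A=\X$.

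\subsection{Function Spaces and the Linear--Sobolev Kernel}
Errors are measured in the \emph{sectorial} norm $|g|_\sect=\sup_{x\in\X\setminus\{0\}}|g(x)|/|x|$, for continuous $g$ with $g(0)=0$.

The H\"older--Zygmund space $C_*^\nu$ consists of the bounded continuous functions on $\R^d$ whose differences of some integer order $M>\nu$ satisfy $|\Delta_y^Mg|\le C|y|^\nu$. It is the usual H\"older space when $\nu$ is not an integer. We use three standard facts \cite{triebel}. First, $H^s(\R^d)\subset C_*^{s-d/2}$. Second, on a ball of radius $r$, a function in $C_*^\nu$ is within $Cr^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$. Third, it has a Littlewood--Paley expansion $\sum_{i\ge0}g_i$ with $\|\partial^\alpha g_i\|_\infty\le C_\alpha2^{i(|\alpha|-\nu)}$.

Let $\Phi$ be a radial function with $c(1+|\xi|)^{-2s}\le\widehat\Phi(\xi)\le C(1+|\xi|)^{-2s}$, where $s>d/2$. Throughout,
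\[
p=s-d/2,\qquad M=\lfloor s\rfloor+1,\qquad \kk(x,x')=(x^\top x')\,\Phi(x-x').
\]
The RKHS $\HH$ of $\kk$ on $\X$ consists of the functions $g=x^\top\vec g$ with $\vec g\in[H^s(\R^d)]^d$. Its norm is equivalent to the infimum of $\|\vec g\|_{H^s}$ over such representations \cite[Corollary 2.11]{tang}. The main theorem needs one more property of the kernel.

\begin{assumption}[Mat\'ern-type kernel]\label{as:kernel}
$|\partial^\alpha\widehat\Phi(\xi)|\le C_\alpha(1+|\xi|)^{-2s-|\alpha|}$ for every multi-index $\alpha$.
\end{assumption}

\begin{remark}[Admissible kernels]\label{rem:wendland}
Every Mat\'ern kernel satisfies Assumption \ref{as:kernel}. A Wendland kernel whose support radius exceeds $\diam\X$ agrees on $\X\times\X$ with a kernel that does (Appendix \ref{pf:wendland}), so it is covered too.
\end{remark}

\subsection{Zubov--Koopman Operator}
Following \cite{meng,tang}, define
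\[
w_t(x)=\exp\Big(-\int_0^t\omega(S^{t'}(x))\,\dd t'\Big),\qquad Z_tg=w_t\cdot(g\circ S^t),\qquad \zeta=\lim_{t\to\infty}w_t .
\]
For a sampling interval $\Delta t$ we write $Z=Z_{\Delta t}$, $\eta=1-w_{\Delta t}$ and $u=1-\zeta$. Since $Z\zeta=\zeta$, we have $u=\eta+Zu$.

\section{Zubov--Koopman Operator under an Arbitrary Cost}\label{sec:operator}
\subsection{Exponential Stability}
In \cite[Lemma 3.3]{tang}, the cost has to offset an exponential growth of $|S^t(x)|/|x|$. That ratio is in fact bounded for $x$ away from the origin, because $\X$ is bounded. No lower threshold on the cost is therefore needed.

\begin{lemma}[Stability for every cost]\label{lem:stable}
Under Assumption \ref{as:X}, for every $0<\gamma<\min\{\beta,\omega_0\}$ there is $q\ge1$ such that
\begin{equation}\label{eq:decay}
w_t(x)\,|S^t(x)|\le q\e^{-\gamma t}|x|,\qquad x\in\X,\ t\ge0 .
\end{equation}
Hence $|Z_tg|_\sect\le q\e^{-\gamma t}|g|_\sect$, the series $u=\sum_{j\ge0}Z^j\eta$ converges in the sectorial norm, and $\A=\{\zeta>0\}$.
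\end{lemma}
We fix such a pair $(\gamma,q)$. The decay rate in \cite{tang} never exceeds $\min\{\beta,\omega_0\}$.

\subsection{Regularity of the Zubov Function}
Forward invariance is arranged in \cite[Remark 2.3]{tang} by multiplying the field by a cutoff. We take this construction as a hypothesis.

\begin{assumption}[Tapered system]\label{as:taper}
There is a compact set $\K\subset\interior\X$ such that $f=0$ on $\X\setminus\K$. Moreover, $f\in C^k$ for an integer $k>p+1$, and $\omega\in C^\infty(\R^d)$.
\end{assumption}
Then $\K$ is invariant and contains $\A$. We extend $f$ and $\zeta$ by zero to $\R^d$ and put $\nu_*=\sup\{\nu:\zeta\in C_*^\nu\}$. The next lemma is a crude bound of the kind known for Lipschitz continuity \cite{cgw}. It shows that $\nu_*>0$ always, and that $\nu_*>p$ for a large enough cost.

\begin{lemma}[H\"older continuity]\label{lem:holder}
Under Assumptions \ref{as:X} and \ref{as:taper}, $\zeta$ is $C^k$ on $\A$, and $\nu_*\ge\min\{k,\omega_0/L\}$ with $L=\max\|\D f\|$.
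\end{lemma}

\section{Operator Learning and Error Analysis}\label{sec:learning}
\subsection{The Estimator}
The data are points $x_1,\dots,x_n\in\X$ together with $y_i=S^{\Delta t}(x_i)$, $\eta_i=\eta(x_i)$ and $\eta_i^+=\eta(y_i)$. The fill distance is $h=\sup_{x\in\X}\min_i|x-x_i|$. For a ridge parameter $\lambda\ge0$, set
\begin{gather*}
\ms K=[\kk(x_i,x_j)],\qquad \ms K_y=[\kk(y_i,x_j)],\qquad \ms k(x)=[\kk(x_i,x)],\\
\ms W=\operatorname{diag}(1-\eta_i),\qquad \ms G=\ms K+\lambda\ms I,\qquad \ms A=\ms G^{-1}\ms W\ms K_y .
\end{gather*}
If $\lambda=0$, the $x_i$ are taken distinct and nonzero. Kernel ridge regression maps a data vector $\ms g$ to $T\ms g=\ms k(\cdot)^\top\ms G^{-1}\ms g$. It acts on a function through its sample values, and $0\preceq T\preceq I$ on $\HH$. The estimator of \cite[Proposition 4.2]{tang}, with truncation level $\bar k$, is
\begin{equation}\label{eq:estimator}
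\widehat\zeta_{\bar k}=1-\ms k(\cdot)^\top\Big[\ms G^{-1}\bm\eta+\sum_{j=0}^{\bar k-2}\ms A^j\ms G^{-1}\ms W\bm\eta^+\Big]=1-T\eta-\sum_{j=1}^{\bar k-1}(TZ)^j\eta .
\end{equation}
When $r(\ms A)<1$, one may take $\bar k=\infty$ and solve a linear system. In all cases $1-\widehat\zeta_{\bar k}$ lies in $\HH_n=\operatorname{span}\{\kk(x_i,\cdot)\}$.

\subsection{Error Analysis for Arbitrary Samples}
Let $\varepsilon_n=\sup\{|(I-T)g|_\sect:\|g\|_\HH\le1\}$. The bound for $\varepsilon_n$ in \cite[Lemma 4.6]{tang} passes through the gradient of the error and has order $h^{p-1}$. Using the factorization $g=x^\top\vec g$ avoids this loss.

\begin{lemma}[Sectorial regression error]\label{lem:eps}
For all sufficiently small $h$, $\;ch^p\le\varepsilon_n\le C(h^p+h^{-1}\sqrt\lambda)$.
\end{lemma}

Inserting Lemmas \ref{lem:stable} and \ref{lem:eps} into the perturbation argument of \cite{tang} gives a first improvement.

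\begin{proposition}[Arbitrary samples and sampling intervals]\label{prop:general}
Let Assumption \ref{as:X} hold, let $\eta\in\HH$, and let $Z$ be bounded on $\HH$ with norm $b$. For small $h$, $\lambda\le h^{2p+2}$ and every $\bar k\ge1$,
\[
|\widehat\zeta_{\bar k}-\zeta|_\sect\le C\Big(\e^{-\gamma\bar k\Delta t}+h^p\sum_{j=0}^{\bar k-1}b^j\Big).
\]
With the best $\bar k$, this is $O(h^p)$ if $b<1$ and $O(h^p\log(1/h))$ if $b=1$. If $b>1$, it is $O(h^{\theta p})$ with $\theta=\gamma\Delta t/(\gamma\Delta t+\log b)$.
\end{proposition}

\subsection{Error Analysis for Separated Samples}
To remove $b$, we leave the RKHS norm and show that $TZ$ contracts in a weighted maximum norm.

\begin{assumption}[Separated sample]\label{as:sep}
For a fixed $\tau\ge1$, the points $0,x_1,\dots,x_n$ are at mutual distance at least $h/\tau$.
\end{assumption}

\begin{remark}[Thinning]
Given any sample with small fill distance $h$, keep a maximal subset that, together with the origin, is $h$-separated. Every $x\in\X$ with $|x|>2h$ is within $2h$ of a kept point. Every other $x$ is within $3h$ of the sphere of radius $3h$. The kept points thus have fill distance at most $5h$ and satisfy Assumption \ref{as:sep} with $\tau=5$. In particular, the results below apply to thinned uniform random samples, for which $h=O((\log n/n)^{1/d})$ with high probability.
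\end{remark}

For data vectors, write $[\ms g]_\infty=\max_j|g_j|/|x_j|$ and $[\ms g]_2=(\sum_jg_j^2/|x_j|^2)^{1/2}$. Call a function \emph{$\nu$-regular} if it equals $x^\top\vec g$ on $\X$, where $\vec g\in[C_*^\nu]^d$ is $C^\infty$ near $\partial\X$. Define the rate
\[
\RR_\nu(h)=\begin{cases}h^\nu,&0<\nu<p,\\ h^p\log(1/h),&\nu=p,\\ h^p,&\nu>p.\end{cases}
\]

\begin{lemma}[Sectorial stability of the regression]\label{lem:T}
Let Assumptions \ref{as:kernel} and \ref{as:sep} hold, let $\LL\subset\interior\X$ be compact, and let $r_0>0$. For small $h$ and $0\le\lambda\le h^{s+2p+2}$:
\begin{enumerate}
\item $[\lambda\ms G^{-1}\ms g]_2\le Ch^p[\ms g]_\infty$ and $|T\ms g|_\sect\le C[\ms g]_2$ for all $\ms g$.
\item If $\ms g$ vanishes at the samples outside $\LL$, then $|T\ms g|_\sect\le C[\ms g]_\infty$.
\item If $z\in\X$ and $\ms g$ also vanishes at the samples in $\B(0,r_0)\cup\B(z,r_0)$, then $|(T\ms g)(z)|\le Ch^p[\ms g]_\infty|z|$.
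\item If $g$ is $\nu$-regular, then $|(I-T)g|_\sect\le C_g\RR_\nu(h)$.
\end{enumerate}
The constants in (i) and (ii) depend only on $\X,\LL,\Phi,\tau$.
\end{lemma}

\begin{theorem}[Stability and sectorial error]\label{th:main}
Let Assumptions \ref{as:X}, \ref{as:kernel}, \ref{as:taper} and \ref{as:sep} hold. There is a constant $\Lambda\ge1$, depending only on $\X,\K,\Phi,\tau$, with the following property. Let
\[
\Delta t\ge\Delta t_0:=\gamma^{-1}\log(4\Lambda q),\qquad 0\le\lambda\le h^{s+2p+2},
\]
and let $h$ be sufficiently small. Let $\bar k=\infty$, or let $\bar k$ be any integer with $\bar k\ge1+s\log_2(1/h)$.
\begin{enumerate}
\item The learned matrix is stable: $r(\ms A)\le\Lambda q\e^{-\gamma\Delta t}\le1/4$.
\item If $\zeta\in C_*^\nu$, then
\begin{equation}\label{eq:main}
|\widehat\zeta_{\bar k}(x)-\zeta(x)|\le C\,\RR_\nu(h)\,|x|,\qquad x\in\X .
\end{equation}
\item For every compact $\mathbb V\subset\A$, we have $|\widehat\zeta_{\bar k}(x)-\zeta(x)|\le C_{\mathbb V}\,h^p|x|$ on $\mathbb V$.
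\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of exponents]
The theorem does not require $Z$ to act on $\HH$. Suppose that it does, with $\eta\in\HH$ and $b>1$. Then $Z^j\eta$ has maximum norm $O(\e^{-\gamma j\Delta t})$ and $C_*^p$ norm $O(b^j)$. Interpolating and summing over $j$ gives $\nu_*\ge\theta p$. Likewise $\nu_*\ge p$ if $b\le1$. So $\min\{\nu_*,p\}$ is at least the exponent of Proposition \ref{prop:general}, and strictly exceeds that of \eqref{eq:old}.
\end{remark}

We next show that \eqref{eq:main} is sharp for $\nu_*<p$. Fix $r_0>0$ with $\overline{\B(0,2r_0)}\subset\A$, and set
\[
E_n=\inf_{g\in\HH_n}|1-g-\zeta|_\sect,\qquad \Omega(\delta)=\sup\{|\Delta_y^M\zeta(z)|:|y|\le\delta,\ |z|\ge r_0\}.
\]
The error of \eqref{eq:estimator} is at least $E_n$, whatever $\lambda$, $\bar k$ and $\Delta t$ are.

\begin{theorem}[Exact order]\label{th:lower}
Let Assumptions \ref{as:X}, \ref{as:kernel}, \ref{as:taper} and \ref{as:sep} hold.
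\begin{enumerate}
\item Suppose that $\zeta\in C_*^\nu$ with $0<\nu<p$, and that $\Omega(\delta)\ge c\delta^\nu$ for all small $\delta$. Then $E_n\ge c'h^\nu$ for small $h$.
\item Suppose that $\nu_*<p$. Along any sequence of samples with $h_l\to0$ and $\inf_lh_{l+1}/h_l>0$,
\[
\liminf_{l\to\infty}\frac{\log E_{n_l}}{\log h_l}=\nu_* .
\]
Under the conditions of Theorem \ref{th:main}, the same holds with $|\widehat\zeta_{\bar k}-\zeta|_\sect$ in place of $E_{n_l}$.
\end{enumerate}
\end{theorem}

\subsection{Short Sampling Intervals}
If the recorded interval is shorter than $\Delta t_0$, a longer one can be synthesized from the same data. Let $\widehat S$ be the componentwise regression of $S^{\Delta t}$, computed from the pairs $(x_i,y_i)$. Fix an integer $N$ with $N\Delta t\ge\Delta t_0$. For $x_i\in\K$, put $\widetilde y_i=\widehat S^N(x_i)$ and
\begin{equation}\label{eq:chain}
1-\widetilde\eta_i=\prod_{l=0}^{N-1}\big(1-(T\eta)(\widehat S^l(x_i))\big),\qquad
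1-\widetilde\eta_i^+=\prod_{l=N}^{2N-1}\big(1-(T\eta)(\widehat S^l(x_i))\big).
\end{equation}
For $x_i\notin\K$, use the exact values $\widetilde y_i=x_i$ and $1-\widetilde\eta_i=1-\widetilde\eta_i^+=(1-\eta_i)^N$.

\begin{corollary}[Every sampling interval]\label{cor:chain}
Let $p>1$, and let the hypotheses of Theorem \ref{th:main} hold, except that $\Delta t>0$ is arbitrary. If $\zeta\in C_*^\nu$, then the estimator with $\bar k=\infty$, computed from $(x_i,\widetilde y_i,\widetilde\eta_i,\widetilde\eta_i^+)$, is well defined for small $h$ and satisfies \eqref{eq:main}.
\end{corollary}

\section{Examples}\label{sec:examples}
We treat two systems from \cite{tang} analytically, with cost $\omega=\alpha|x|^2$ and the cutoffs used there. The set $\X$ is a closed disk containing the support of the cutoff in its interior. The numerical runs in \cite{tang} use unthinned samples and tuned parameters, and we make no claim about those runs.

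\subsection{A Planar System with an Explicit Zubov Function}
For $\dot r=-r(1-r^2)$, $\dot\varphi=2\pi$ in polar coordinates, $\A=\B(0,1)$ and $\zeta=(1-|x|^2)_+^{\alpha/2}\in C_*^{\alpha/2}$. Take $|z|=1-\delta$ and $y=\delta z/|z|$. Then $|\Delta_y^M\zeta(z)|=\zeta(z)\ge\delta^{\alpha/2}$. Under the conditions of Theorem \ref{th:main}, every $0<\alpha<2p$ therefore gives
\[
c\,n^{-\alpha/4}\le|\widehat\zeta_\infty-\zeta|_\sect\le C\,n^{-\alpha/4}.
\]
With the threshold $\vartheta=C_1h^{\alpha/2}$ and $C_1$ large, the estimated DOA satisfies
\[
\B(0,1-Ch)\subset\{\widehat\zeta_\infty\ge\vartheta\}\subset\B(0,1).
\]
For the values $\alpha=3$ and $s=5/2$ used in \cite{tang}, \eqref{eq:main} gives $O(n^{-3/4}\log n)$, whereas \eqref{eq:old} gives at best $O(n^{-1/4})$.

\subsection{The Single-Machine Power System}
Consider $\dot x_1=x_2$, $\dot x_2=-x_2/2-\sin(x_1+\pi/3)+\sin(\pi/3)$ with $\alpha=0.3$. The saddle $a=(\pi/3,0)$ lies outside $\A$, and $\omega(a)<0.33$. At $x=(2\pi/3,2\pi/3)$ we have $x^\top f(x)/|x|^2>0.45$. The large-cost condition \cite[Assumption 3.1]{tang} thus fails. Theorem \ref{th:main} applies for $\Delta t\ge\Delta t_0$, and it gives the order $h^p$ on compact subsets of $\A$.

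The unstable eigenvalue at $a$ is $1/2>\omega(a)$. So this system also shows that a small fill distance alone cannot ensure stability.

\begin{proposition}[Clustered samples]\label{prop:cluster}
Let Assumption \ref{as:X} hold, with $p>1$, $\lambda=0$, $\eta\in\HH$ and $Z$ bounded on $\HH$. Let $a\in\interior\X\setminus\{0\}$ be an equilibrium with $\D f(a)e=\chi e$, where $e\in\R^d\setminus\{0\}$ and $\chi>\omega(a)$. For any $\Delta t>0$ and any sample not containing $a$, adding the points $a$ and $a+\epsilon e$ makes $r(\ms A)>1$ for all small $\epsilon>0$.
\end{proposition}

\section{Conclusions}\label{sec:concl}
For tapered systems, Mat\'ern-type kernels, separated samples, small ridge parameters and long sampling intervals, the kernel Zubov--Koopman iteration is stable for every smooth positive definite cost. Its global order is the H\"older exponent of the Zubov function whenever that exponent is below $s-d/2$. On compact subsets of the DOA the order $s-d/2$ is always attained.

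Several questions remain. The constant $\Lambda$, and hence $\Delta t_0$, is not explicit. We do not know whether the unmodified estimator attains \eqref{eq:main} for short sampling intervals or for untapered fields. The lower bound concerns expansions in the given kernel sections and does not exclude faster estimators of another form. Noisy data are not treated.

\appendix
\section{Proofs}
We fix a function $\phi\in C_c^\infty(\B(0,1))$ with $0\le\phi\le1=\phi(0)$. Bounds in $H^s$ for rescaled functions are obtained by interpolating between $L^2$ and $H^M$.

\subsection{Proof of Remark \ref{rem:wendland}}\label{pf:wendland}
Let $\Phi$ be a Wendland function with support radius $\sigma>\diam\X$. Choose a radial $\psi\in C_c^\infty(\B(0,\sigma))$ equal to $1$ near $\overline{\B(0,\diam\X)}$. Then $\Phi_1=\psi\Phi$ is a cutoff times a polynomial in $|x|$, so $\widehat\Phi_1$ is a classical symbol. The functions $\Phi_1$ and $\Phi$ define the same quadratic form on functions supported in a small ball. Testing on modulated bumps shows that the leading term of $\widehat\Phi_1$ is $c|\xi|^{-2s}$ with $c>0$.

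Let $\varphi_\epsilon$ be a compactly supported radial mollifier with $0\le\widehat\varphi_\epsilon\le1$, and put $\Phi_2=\Phi_1+(\Phi-\Phi_1)*\varphi_\epsilon$. For small $\epsilon$, $\Phi_2=\Phi$ on $\X-\X$, and $\Phi_2-\Phi_1\in C_c^\infty$. The transform $\widehat\Phi_2=(1-\widehat\varphi_\epsilon)\widehat\Phi_1+\widehat\varphi_\epsilon\widehat\Phi$ is at least $c(1+|\xi|)^{-2s}$. Indeed, outside a fixed ball both $\widehat\Phi_1$ and $\widehat\Phi$ satisfy this bound, and inside it $\widehat\Phi_2\to\widehat\Phi$ uniformly as $\epsilon\to0$. \qed

\subsection{Proof of Lemma \ref{lem:stable}}
The set $\mathbb O=\{x\in\X:\omega(x)\le\gamma\}$ is a compact subset of $\A$ and contains a ball $\B(0,r)$. Since $\gamma<\beta$, linearization and compactness give $q_0\ge1$ with $|S^t(x)|\le q_0\e^{-\gamma t}|x|$ on $\mathbb O$.

Let $x\notin\mathbb O$, let $t_0\in(0,\infty]$ be the first time its orbit meets $\mathbb O$, and let $R=\max_\X|x|$. For $t\le t_0$ we have $w_t(x)|S^t(x)|\le\e^{-\gamma t}R$. For $t>t_0$ we have $w_t(x)|S^t(x)|\le\e^{-\gamma t_0}q_0\e^{-\gamma(t-t_0)}R$. As $|x|\ge r$, \eqref{eq:decay} holds with $q=q_0R/r$.

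Next, $0\le\eta(x)\le\int_0^{\Delta t}\omega(S^t(x))\,\dd t\le C|x|$. So $\sum_jZ^j\eta$ converges in the sectorial norm. Its partial sums are $1-w_{j\Delta t}$, so its sum is $u$. The cost decays exponentially along orbits in $\A$ and stays above $\omega_0$ along the others. Hence $\A=\{\zeta>0\}$. \qed

\subsection{Proof of Lemma \ref{lem:holder}}
For $2\le j\le k$, the variational equations give
\[
\D^jS^t(x)=\int_0^t\D S^{t-t'}(S^{t'}(x))\,F_j(t')\,\dd t' .
\]
Each term of $F_j$ is a derivative of $f$ applied to at least two derivatives of $S^{t'}$ whose orders add up to $j$. By induction, $\|\D^jS^t\|\le C\e^{jLt}$ everywhere for $1\le j\le k$, and so $\|\D^jw_t\|\le Cw_t\e^{jLt}$ on $\X$. On compact subsets of $\A$ we have $\|\D S^t\|\le C\e^{-\gamma t}$, and the same induction gives $\|\D^jS^t\|\le C\e^{-\gamma t}$. Thus $\int_0^\infty\omega\circ S^t\,\dd t$ converges locally in $C^k(\A)$, and $\zeta\in C^k(\A)$.

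Let $0<c<\omega_0$. The forward orbit $\mathbb O^+$ of $\{x\in\X:\omega(x)\le c\}$ is a compact subset of $\A$. Choose $\psi\in C_c^\infty(\A)$ equal to $1$ on $\mathbb O^+$, and put $g=\zeta\cdot(\psi\circ S^1-\psi)\in C_c^k(\A)$. Since $Z_l(\psi\zeta)=\zeta\cdot(\psi\circ S^l)\to\zeta$ pointwise as $l\to\infty$,
\[
\zeta=\psi\zeta+\sum_{l\ge0}Z_lg .
\]
The function $g$ vanishes on $\mathbb O^+$. If $g(S^l(x))\neq0$, then $\omega>c$ along the orbit of $x$ up to time $l$. So $w_l\le\e^{-cl}$ on the support of $Z_lg$. It follows that $\|Z_lg\|_\infty\le C\e^{-cl}$ and $\|Z_lg\|_{C^k}\le C\e^{(kL-c)l}$. For $0<\nu<k$, interpolation gives $\|Z_lg\|_{C_*^\nu}\le C\e^{(\nu L-c)l}$, which is summable when $\nu<c/L$. \qed

\subsection{Proofs of Lemma \ref{lem:eps} and Proposition \ref{prop:general}}
Let $\|g\|_\HH\le1$ and $e=(I-T)g$. Then $\|e\|_\HH\le1$. Comparing the ridge objective at $Tg$ and at $g$ gives $|e(x_j)|\le\sqrt\lambda$.

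We use local polynomial reproduction \cite[Theorem 3.14]{wendland}. For small $h$ and each $z\in\X$, there are weights $a_j(z)$, vanishing unless $|x_j-z|\le Ch$, with $\sum_j|a_j(z)|\le C$ and $\sum_ja_j(z)\pi(x_j)=\pi(z)$ for all polynomials $\pi$ of degree at most $M$.

For $|z|\ge h$, put $a_j=a_j(z)$. For $|z|<h$, fix a Lagrange basis $l_0,l_1,\dots$ of these polynomials on points $t_0=0,t_1,\dots$ of the unit ball, and put $a_j=\sum_{i\ge1}l_i(z/h)\,a_j(ht_i)$. Here $|l_i(z/h)|\le C|z|/h$ for $i\ge1$. In both cases the weights $a_j$ are supported in $\B(z,Ch)$, reproduce $\pi(z)$ whenever $\pi(0)=0$, and satisfy
\[
\sum_j|a_j|\le C|z|/h,\qquad \sum_j|a_j||x_j|\le C|z| .
\]
Write $e=x^\top\vec e$ with $\|\vec e\|_{H^s}\le C$. There is a vector polynomial $\vec\pi$ of degree less than $M$ with $|\vec e-\vec\pi|\le Ch^p$ on $\B(z,Ch)$. The weights reproduce $x^\top\vec\pi$, so $|e(z)-\sum_ja_je(x_j)|\le Ch^p|z|$. This proves the upper bound.

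For the lower bound, choose $z\in\X\setminus\{0\}$ at distance at least $h/2$ from all samples. The function $g(x)=(x^\top z/|z|)\,\phi(2(x-z)/h)$ satisfies $Tg=0$, $g(z)=|z|$ and $\|g\|_\HH\le Ch^{-p}$. This proves Lemma \ref{lem:eps}.

For the proposition, expand $(TZ)^j-Z^j$ as in \cite{tang}:
\[
\widehat\zeta_{\bar k}-\zeta=Z^{\bar k}u+(I-T)\eta+\sum_{j=1}^{\bar k-1}\sum_{i=0}^{j-1}Z^i(I-T)Z(TZ)^{j-1-i}\eta .
\]
The $(i,j)$ term has sectorial norm at most $q\e^{-\gamma i\Delta t}\varepsilon_nb^{j-i}\|\eta\|_\HH$, and $\varepsilon_n\le Ch^p$. Summing gives the bound. For $b<1$, let $\bar k\to\infty$. For $b\ge1$, take $\bar k=\lceil p\log(1/h)/(\gamma\Delta t+\log b)\rceil$. \qed

\subsection{Two Locality Estimates}
In this subsection Assumptions \ref{as:kernel} and \ref{as:sep} hold. For a finitely supported signed measure $\mu$ on $\X$, let $g_\mu=\int\kk(\cdot,y)\,\dd\mu(y)$ and $\mu_j=\mu(\{x_j\})$. The number $\|\mu\|:=\|g_\mu\|_\HH$ is the norm of $\mu$ as a functional on $\HH$.

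Two standard tools are used. The first is the inequality for functions with scattered zeros \cite[Theorem 4.1]{alt}. If $g\in H^s$ on a fixed ball vanishes on a set of small fill distance $\epsilon$, then $\|g\|_{L^2}\le C\epsilon^s\|g\|_{H^s}$. The second is the calculus of pseudodifferential operators with symbols in $S^m_{1,0}$ \cite[Section 18.1]{hormander}:
\begin{itemize}
\item An operator of order $m$ maps $H^{t+m}$ to $H^t$, and its commutator with a cutoff has order $m-1$.
\item Placed between two cutoffs with separated supports, it is smoothing.
\item An elliptic operator has a parametrix. An elliptic operator $Q$ of order $2s$ with positive principal symbol satisfies G{\aa}rding's inequality $\operatorname{Re}\ip{Qg}{g}\ge c\|g\|_{H^s}^2-C\|g\|_{L^2}^2$.
\end{itemize}
The constants are uniform over bounded, uniformly elliptic families of symbols.

\begin{lemma}[Interior estimate]\label{lem:interior}
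There are $\epsilon_0,C>0$, depending only on $\Phi$, $\tau$ and $\diam\X$, with the following property. Let $\B(a,4D)\subset\X$, $|a|\ge10D$ and $h\le\epsilon_0D$. Suppose that every atom of $\mu$ in $\B(a,4D)$ is a sample point, and that $g_\mu$ vanishes at all sample points in this ball. Then
\[
\sum_{x_j\in\B(a,D)}|x_j||\mu_j|\le CD^{-p}\|\mu\|,\qquad \sup_{\B(a,D)}|g_\mu|\le C|a|D^p(h/D)^s\|\mu\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Put $x=a+Dt$, $\epsilon=h/D$ and $\B_r=\B(0,r)$. The rescaled samples $t_j$ are $\epsilon/\tau$-separated, and each point of $\B_4$ is within $\epsilon$ of one of them. Let $\widetilde\mu$ be the rescaled measure, and define
\[
\vec b(t)=(a+Dt)/|a|,\qquad \vec\mu=\vec b\,\widetilde\mu,\qquad m(\xi)=D^{-2s}\widehat\Phi(\xi/D).
\]
Then $1/2\le|\vec b|\le3/2$ on $\B_5$. Also $m\ge c(D+|\xi|)^{-2s}$ and $|\partial^\alpha m|\le C_\alpha(D+|\xi|)^{-2s-|\alpha|}$. Write $m(\partial)$ for the Fourier multiplier, and set
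\[
V=\vec b^{\,\top}m(\partial)\vec\mu,\qquad E^2=(2\pi)^{-d}\int m\,|\widehat{\vec\mu}|^2\,\dd\xi .
\]
A change of variables gives $g_\mu(a+Dt)=|a|^2D^{2p}V(t)$ and $\|\mu\|=|a|D^pE$. Moreover $\|\vec\mu\|_{H^{-s}}\le CE$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_{t_j\in\B_1}|\mu_j|\le CE,\qquad \sup_{\B_1}|V|\le C\epsilon^sE .
\end{equation}
Call a distribution \emph{tame} on a ball if its $C^l$ norm there is at most $C_lE$ for every $l$.

\emph{Step 2: an elliptic equation.} Let $\psi(\xi)$ be an even cutoff, with values in $[0,1]$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. The symbols $m_1=(1-\psi)m+\psi$ form a bounded, uniformly elliptic family in $S^{-2s}_{1,0}$. For $|\xi|\le2$ we have $c\le m\le C|\xi|^{-2s}$. So for $|\alpha|\ge M$, the Cauchy--Schwarz inequality gives
\[
\|\partial^\alpha(m-m_1)(\partial)\vec\mu\|_\infty\le C\int_{|\xi|\le2}|\xi|^{|\alpha|}m\,|\widehat{\vec\mu}|\,\dd\xi\le C_\alpha E .
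\]
By Taylor's formula, on $\B_4$ we can write $V=\vec b^{\,\top}m_1(\partial)\vec\mu+\pi+V_1$. Here $V_1$ is tame and $\pi$ is a polynomial of degree at most $M$. The first term has $H^s(\B_4)$ norm, and hence maximum norm, at most $CE$. Since $V(t_j)=0$, we get $|\pi(t_j)|\le CE$ for $t_j\in\B_4$. By the equivalence of norms on polynomials, $\sup_{\B_3}|\pi|\le CE+C\epsilon\sup_{\B_3}|\pi|$. For small $\epsilon_0$, $\pi$ is therefore tame on $\B_4$.

Take $\psi_0\in C_c^\infty(\B_4)$ equal to $1$ on $\B_{7/2}$, and put $\varsigma=\psi_0\widetilde\mu=\psi_0|\vec b|^{-2}\vec b^{\,\top}\vec\mu$. Then $\|\varsigma\|_{H^{-s}}\le CE$. Extend $\vec b|_{\B_4}$ to a function $\vec b_1$ on $\R^d$ with $|\vec b_1|\ge1/2$ that is uniformly bounded with all its derivatives. The scalar operator $P=\vec b_1^{\,\top}m_1(\partial)\vec b_1$ is uniformly elliptic of order $-2s$, with principal symbol $|\vec b_1|^2m_1$. Since $\vec\mu=\vec b_1\varsigma+(1-\psi_0)\vec\mu$, the difference $P\varsigma-V$ is tame on $\B_3$.

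Let $W=\psi_1V$, where $\psi_1\in C_c^\infty(\B_3)$ equals $1$ on $\B_{5/2}$. Then $\|W\|_{H^s}\le CE$. Let $Q$ be a parametrix of $P$. It has order $2s$ and positive principal symbol. The function $P\varsigma-W$ has $H^s$ norm at most $CE$ and is tame on $\B_{5/2}$. Hence
\begin{equation}\label{eq:param}
\varsigma-QW=Q(P\varsigma-W)+(I-QP)\varsigma\quad\text{is tame on }\B_2 .
\end{equation}

\emph{Step 3: energy iteration.} Let $\varphi,\varphi'\in C_c^\infty(\B_2)$ be real, with $\varphi'=1$ near the support of $\varphi$. Both $\varphi W$ and $\varphi'W$ vanish at the samples. The zeros inequality on $\B_3$ and interpolation give
\[
\|\varphi W\|_{L^2}\le C\epsilon^s\|\varphi W\|_{H^s},\qquad \|\varphi'W\|_{H^{s-1/2}}\le C\epsilon^{1/2}\|\varphi'W\|_{H^s}.
\]
As $W$ vanishes at the atoms of $\varsigma$, we have $\ip{\varsigma}{\varphi^2W}=0$. By \eqref{eq:param}, $|\ip{\varphi QW}{\varphi W}|\le CE\|\varphi W\|_{L^2}$. Now
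\[
\varphi QW=Q(\varphi W)+[\varphi,Q](\varphi'W)+\varphi Q((1-\varphi')W),
\]
and the last term has $L^2$ norm at most $CE$. G{\aa}rding's inequality, together with $\|\varphi W\|_{L^2}\le CE$, yields
\[
c\|\varphi W\|_{H^s}^2\le C\|\varphi'W\|_{H^{s-1}}\|\varphi W\|_{H^s}+CE\|\varphi W\|_{L^2}.
\]
Therefore $\|\varphi W\|_{H^s}\le C\epsilon^{1/2}\|\varphi'W\|_{H^s}+C\epsilon^sE$. Iterate this $\lceil2s\rceil$ times along fixed nested cutoffs, starting from a cutoff $\varphi_0$ equal to $1$ on $\B_{3/2}$. The result is
\begin{equation}\label{eq:gain}
\|\varphi_0W\|_{H^s}\le C\epsilon^sE .
\end{equation}
The Sobolev embedding gives the second bound in \eqref{eq:goal}.

\emph{Step 4: the coefficients.} Let $F=\sum_{t_j\in\B_1}\operatorname{sign}(\mu_j)\,\phi(2\tau(\cdot-t_j)/\epsilon)$. The bumps have disjoint supports in $\B_{5/4}$, so $\|F\|_{L^2}\le C$ and $\|F\|_{H^s}\le C\epsilon^{-s}$. We have
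\[
\sum_{t_j\in\B_1}|\mu_j|=\ip{\varsigma}{F}=\ip{Q(\varphi_0W)}{F}+\ip{Q((1-\varphi_0)W)+\varsigma-QW}{F}.
\]
The first term is at most $C\epsilon^sE\cdot\epsilon^{-s}$ by \eqref{eq:gain}. The second pairs $F$ with a function that is tame on $\B_{5/4}$. Both are thus at most $CE$.
\end{proof}

Let $\Pi$ denote $T$ for $\lambda=0$. It is the interpolation operator, and on $\HH$ it is the orthogonal projection onto $\HH_n$. For a vector field, write $N_r(\vec g)=\max_{|\alpha|\le M}r^{|\alpha|}\|\partial^\alpha\vec g\|_\infty$.

\begin{lemma}[Decay of error functionals]\label{lem:decay}
Let $\LL\subset\interior\X$ be compact and $z\in\X$. Let $\ell$ be a finitely supported measure on $\X\cap\overline{\B(z,Mh)}$, and let $\mu$ be the measure $g\mapsto\ell(g-\Pi g)$. Put $\dd_z(x)=\min\{|x|,|x-z|\}$. There are $R,C$, independent of $z$ and $\ell$, such that
\begin{align}
\sum_{x_j\in\LL,\ \dd_z(x_j)\ge r}|x_j||\mu_j|&\le Cr^{-p}\|\mu\|&&\text{for }r\ge Rh,\label{eq:tail}\\
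|\mu(x^\top\vec g)|&\le Cr^{-p}\|\mu\|\,N_r(\vec g)&&\text{for }h\le r\le1,\ \operatorname{supp}\vec g\subset\LL.\label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
Since $\Pi$ fixes each $\kk(x_i,\cdot)$, the function $g_\mu$ vanishes at all samples. Let $c_1\le1/10$ satisfy $5c_1\diam\X\le\operatorname{dist}(\LL,\partial\X)$, and take $R>\max\{2M,1/(c_1\epsilon_0)\}$.

For $t=2^ir$, the set $\{x\in\LL:t\le\dd_z(x)<2t\}$ lies in two balls of radius $2t$. It is therefore covered by a bounded number of balls $\B(a,D)$ with centers in the set and $D=c_1t$. Each $\B(a,4D)$ lies in $\X$ and misses the support of $\ell$, so Lemma \ref{lem:interior} applies to it. The set contributes at most $Ct^{-p}\|\mu\|$. Summing over $i\ge0$ proves \eqref{eq:tail}.

For \eqref{eq:smooth}, let $\psi$ be a cutoff at scale $r$, equal to $1$ on $\{\dd_z\le Rr\}$ and supported in $\{\dd_z\le2Rr\}$. Then $\|\psi\vec g\|_{H^s}\le Cr^{-p}N_r(\vec g)$, which bounds $\mu(x^\top\psi\vec g)$. The remaining part $\mu(x^\top(1-\psi)\vec g)$ is bounded by \eqref{eq:tail}.
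\end{proof}

\subsection{Proof of Lemma \ref{lem:T}}
Extend a data vector $\ms g$ to the function $g=x^\top\vec g$ with
\begin{equation}\label{eq:bump}
\vec g(x)=\sum_jg_j\frac{x_j}{|x_j|^2}\,\phi\big(2\tau(x-x_j)/h\big).
\end{equation}
The supports are disjoint. So $g(x_j)=g_j$, $N_h(\vec g)\le C[\ms g]_\infty$, and
\begin{equation}\label{eq:gram}
(\ms g^\top\ms K^{-1}\ms g)^{1/2}=\|\Pi\ms g\|_\HH\le\|g\|_\HH\le Ch^{-p}[\ms g]_2\le Ch^{-s}[\ms g]_\infty .
\end{equation}
The last step uses $n\le Ch^{-d}$. Lemma \ref{lem:eps} then gives $|\Pi\ms g|_\sect\le|g|_\sect+Ch^p\|g\|_\HH\le C[\ms g]_2$.

Let $\ms D=\operatorname{diag}(|x_j|)$. By \eqref{eq:gram}, $\|\ms D\ms G^{-1}\ms D\|\le\|\ms D\ms K^{-1}\ms D\|\le Ch^{-2p}$. Also $\|\ms D^{-1}\|\le\tau/h$. Hence
\[
[\lambda\ms G^{-1}\ms g]_2\le C\lambda h^{-2p-2}[\ms g]_2\le C\lambda h^{-s-p-2}[\ms g]_\infty\le Ch^p[\ms g]_\infty .
\]
Since $T\ms g=\Pi(\ms g-\lambda\ms G^{-1}\ms g)$, we get $|(T-\Pi)\ms g|_\sect\le Ch^p[\ms g]_\infty$. This proves (i), and reduces (ii)--(iv) to the case $T=\Pi$.

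Take $\ell=\delta_z$ in Lemma \ref{lem:decay}. Lemma \ref{lem:eps} gives $\|\mu\|\le Ch^p|z|$. For (ii), the field \eqref{eq:bump} is supported in a fixed compact neighborhood of $\LL$ inside $\interior\X$. By \eqref{eq:smooth} with $r=h$,
\[
|(\Pi\ms g)(z)|\le|g(z)|+|\mu(g)|\le C[\ms g]_\infty|z| .
\]
For (iii), we have $(\Pi\ms g)(z)=-\sum_j\mu_jg_j$, and \eqref{eq:tail} applies with $r=r_0$.

For (iv), cut off near $\partial\X$ and apply the Littlewood--Paley expansion, multiplied by a fixed cutoff. This gives
\begin{equation}\label{eq:LP}
g=g_\partial+\sum_{i:\,2^{-i}\ge h}x^\top\vec g_i+x^\top\vec g_{\rm tail},\qquad
N_{2^{-i}}(\vec g_i)\le C2^{-i\nu},\quad\|\vec g_{\rm tail}\|_\infty\le Ch^\nu .
\end{equation}
Here $g_\partial\in\HH$ is independent of $h$, and all the fields are supported in a fixed compact subset of $\interior\X$. Use $\|\mu\|\le Ch^p|z|$ for $g_\partial$, \eqref{eq:smooth} for the middle terms, and (ii) for the tail:
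\[
|(g-\Pi g)(z)|\le C\Big(h^p+h^p\sum_{i:\,2^{-i}\ge h}2^{i(p-\nu)}+h^\nu\Big)|z|\le C\RR_\nu(h)|z| .\qquad\qed
\]

\subsection{Proof of Theorem \ref{th:main}}
We may assume $\nu\le k-1$, because $k-1>p$. Then $u$ and $\eta$ are $\nu$-regular. Near the origin they are $C^k$, and a $C^k$ function $g$ with $g(0)=0$ equals $x^\top\int_0^1\nabla g(tx)\,\dd t$. Elsewhere $g=x^\top(xg/|x|^2)$, and a partition of unity joins the two representations. Outside $\K$, the functions $u=1$ and $\eta=1-\e^{-\omega\Delta t}$ are smooth. In the same way, $\eta$ and the components of $S^{\Delta t}$ are $(k-1)$-regular.

\emph{Step 1: contraction.} Define the norm
\[
[\ms g]_*=\max_{x_j\in\K}\frac{|g_j|}{|x_j|}+\Big(\sum_{x_j\notin\K}\frac{g_j^2}{|x_j|^2}\Big)^{1/2}\ \ge\ [\ms g]_\infty .
\]
Lemma \ref{lem:T}(i) and (ii) give $|T\ms g|_\sect\le\Lambda_1[\ms g]_*$. Put $\Lambda=\Lambda_1+2$, $\varrho=q\e^{-\gamma\Delta t}$, $w_i=1-\eta_i$, and $\ms B=\ms G\ms A\ms G^{-1}$. Then $(\ms B\ms g)_i=w_i(T\ms g)(y_i)$, and $w_i|y_i|\le\varrho|x_i|$ by \eqref{eq:decay}. If $x_i\notin\K$, then $y_i=x_i$, $w_i\le\varrho$, and $(\ms B\ms g)_i=w_i(\ms g-\lambda\ms G^{-1}\ms g)_i$. For small $h$ we obtain
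\[
[\ms B\ms g]_*\le\varrho(\Lambda_1+1+Ch^p)[\ms g]_*\le\Lambda\varrho[\ms g]_*\le\tfrac14[\ms g]_* .
\]
This proves (i).

\emph{Step 2: global error.} Let $\ms z=(\ms I-\ms B)^{-1}\ms W\bm\eta^+$, so that $\widehat\zeta_\infty=1-T(\bm\eta+\ms z)$. Let $g=Zu=u-\eta$, let $\ms z^\star$ be its vector of sample values, and put $\ms e=\ms z^\star-\ms z$. Since $z_i^\star=w_i\eta_i^++w_ig(y_i)$,
\begin{equation}\label{eq:error}
\ms e=\ms B\ms e+\ms r,\qquad r_i=w_i\,(g-Tg)(y_i),\qquad \widehat\zeta_\infty-\zeta=(I-T)u+T\ms e .
\end{equation}
For $x_i\in\K$, Lemma \ref{lem:T}(iv) gives $|r_i|\le C\RR_\nu(h)|x_i|$. For $x_i\notin\K$, we have $r_i=w_i(\lambda\ms G^{-1}\ms z^\star)_i$, which is controlled by Lemma \ref{lem:T}(i). So $[\ms e]_*\le\frac43[\ms r]_*\le C\RR_\nu(h)$. The last identity in \eqref{eq:error} now gives \eqref{eq:main} for $\bar k=\infty$.

For finite $\bar k$, we have $\widehat\zeta_{\bar k}-\widehat\zeta_\infty=T\ms B^{\bar k-1}\ms z$ and $[\ms z]_*\le\frac43[\ms W\bm\eta^+]_*\le Ch^{-d/2}$. This difference has sectorial norm at most $Ch^{s-d/2}$ once $\bar k\ge1+s\log_2(1/h)$. So (ii) is proved, and it suffices to prove (iii) for $\bar k=\infty$.

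\emph{Step 3: error inside the DOA.} Choose $0<a<\min_{\mathbb V}\zeta$, and set $\mathbb V_1=\{\zeta\ge a\}$ and $\mathbb V_0=\mathbb V\cup S^{\Delta t}(\mathbb V_1)$. The function $\zeta$ increases strictly along nonzero orbits in $\A$. So $\mathbb V_0$ is a compact subset of $\{\zeta>a\}$, and it contains $0$. Hence $\mathbb V_0$ has positive distance from $\X\setminus\mathbb V_1$.

Choose $\psi\in C_c^\infty(\A)$ equal to $1$ on $\mathbb V_1$, and $\psi'\in C_c^\infty(\interior\X)$ equal to $1$ near $\K$. In the splitting $u=(\psi+1-\psi')u+(\psi'-\psi)u$, the first term is $(k-1)$-regular. The second is bounded, has compact support in $\interior\X$, and vanishes on $\mathbb V_1$. Lemma \ref{lem:T}(iv) and (iii), with (iv) also applied to $\eta$, give
\begin{equation}\label{eq:localcons}
|(u-Tu)(z)|+|(g-Tg)(z)|\le Ch^p|z|,\qquad z\in\mathbb V_0 .
\end{equation}

By Lemma \ref{lem:holder}, Step 2 applies with some $\nu>0$. Thus $[\ms e]_*\le C$ and $[\ms z]_\infty\le C$. For $x_i\notin\K$, \eqref{eq:error} reads $e_i=w_ie_i+w_i(\lambda\ms G^{-1}\ms z)_i$, with $w_i\le1/4$. So the part of $\ms e$ outside $\K$ has $[\cdot]_2$ norm at most $Ch^p$.

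Let $m=\max_{x_j\in\mathbb V_1}|e_j|/|x_j|$. Split $\ms e$ into its parts on $\mathbb V_1$, on $\K\setminus\mathbb V_1$ and outside $\K$. Step 1, Lemma \ref{lem:T}(iii) and Lemma \ref{lem:T}(i), respectively, give
\[
|(T\ms e)(z)|\le(\Lambda m+Ch^p)|z|,\qquad z\in\mathbb V_0 .
\]
If $x_i\in\mathbb V_1$, then $y_i\in\mathbb V_0$. So \eqref{eq:error} and \eqref{eq:localcons} yield $m\le\varrho(\Lambda m+Ch^p)$, whence $m\le Ch^p$. Inserting this and \eqref{eq:localcons} into the last identity of \eqref{eq:error} proves (iii). \qed

\subsection{Proof of Theorem \ref{th:lower}}
We first show that, if $\zeta\in C_*^\nu$ with $0<\nu<p$, then for small $h$
\begin{equation}\label{eq:inverse}
\Omega(\delta)\le CE_n+C(\delta/h)^ph^\nu,\qquad 0<\delta\le h .
\end{equation}
Let $\ell(g)=\Delta_y^Mg(z)$, with $|y|\le\delta$ and $|z|\ge r_0$. Since $\zeta=0$ outside $\K$, we may assume that $z$ is within $Mh$ of $\K$. Fix $D\le r_0/10$ and a compact $\LL\subset\interior\X$ such that $\B(z,4D)\subset\LL$ for all such $z$.

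The embedding $H^s\subset C_*^p$ gives $\|\mu\|\le\|\ell\|\le C\delta^p$ for $\mu=\ell\circ(I-\Pi)$. For $h\le r\le1$ we also have $|\ell(x^\top\vec g)|\le C(\delta/r)^MN_r(\vec g)$. With \eqref{eq:smooth}, every field supported in a fixed compact subset of $\interior\X$ therefore satisfies
\begin{equation}\label{eq:bernstein}
|\ell(\Pi(x^\top\vec g))|\le C(\delta/r)^pN_r(\vec g).
\end{equation}
Decompose $u$ as in \eqref{eq:LP}, and replace the tail by the extension \eqref{eq:bump} of its sample values. Then \eqref{eq:bernstein} gives
\[
|\ell(\Pi u)|\le C\delta^p\Big(1+\sum_{i:\,2^{-i}\ge h}2^{i(p-\nu)}+h^{\nu-p}\Big)\le C(\delta/h)^ph^\nu .
\]

Now let $g\in\HH_n$ and $A=|g-u|_\sect$. Write $g=\Pi u+\Pi\ms e'+\Pi\ms e''$, where $\ms e'$ and $\ms e''$ are the sample values of $g-u$ inside and outside $\LL$. Lemma \ref{lem:T}(ii) gives $|\ell(\Pi\ms e')|\le CA$. The function $\Pi\ms e''$ has the form $g_{\mu''}$ for a measure $\mu''$ on the samples. It vanishes at the samples in $\B(z,4D)$, and $\|\mu''\|\le Ch^{-s}A$ by \eqref{eq:gram}. The second bound of Lemma \ref{lem:interior} gives $|\ell(\Pi\ms e'')|\le CA$. Finally, $|\ell(u-g)|\le CA$ and $\ell(\zeta)=-\ell(u)$. Adding these estimates proves \eqref{eq:inverse}.

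For (i), take $\delta=\epsilon h$ in \eqref{eq:inverse}. This gives $CE_n\ge(c\epsilon^\nu-C\epsilon^p)h^\nu$, and the bracket is positive for a small fixed $\epsilon$.

For (ii), let $0<\nu<\nu_*<\nu'<p$. Lemma \ref{lem:T}(iv) gives $E_n\le Ch^\nu$, so the lower limit is at least $\nu_*$. The function $\zeta$ is $C^k$ on $\B(0,2r_0)$ but does not lie in $C_*^{\nu'}$. Hence $\Omega(\delta)\ge\delta^{\nu'}$ for a sequence of values $\delta\to0$.

Put $\kappa=(p-\nu')/(p-\nu)\in(0,1)$, and let $C_1$ be large. For each small $\delta$ in the sequence, there is $l$ with $C_1\delta^\kappa\le h_l\le C_2\delta^\kappa$, where $C_2$ depends only on $C_1$ and $\inf_lh_{l+1}/h_l$. Then $\delta\le h_l$, and the last term in \eqref{eq:inverse} is at most $CC_1^{\nu-p}\delta^{\nu'}\le\delta^{\nu'}/2$. So $E_{n_l}\ge ch_l^{\nu'/\kappa}$ for infinitely many $l$. Letting $\nu,\nu'\to\nu_*$ gives $\nu'/\kappa\to\nu_*$. The error of the estimator lies between $E_n$ and the bound \eqref{eq:main}, so it has the same exponent. \qed

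\subsection{Proof of Corollary \ref{cor:chain}}
By Lemma \ref{lem:T}(iv) with $\nu=k-1>p$, the regressions of $S^{\Delta t}$ and $\eta$ have error at most $Ch^p|x|$ on $\X$. Both functions are Lipschitz, and $\K$ is invariant. Induction on $l\le2N$ shows that, for $x_i\in\K$ and small $h$, the iterates $\widehat S^l(x_i)$ stay in $\X$ and lie within $Ch^p|x_i|$ of $S^{l\Delta t}(x_i)$.

From now on, let $y_i,\eta_i,\eta_i^+,w_i,\varrho$ and $g=Zu$ refer to the interval $N\Delta t$, and put $\widetilde w_i=1-\widetilde\eta_i$. By \eqref{eq:chain},
\[
|\widetilde y_i-y_i|+|\widetilde\eta_i-\eta_i|+|\widetilde\eta_i^+-\eta_i^+|\le Ch^p|x_i|,
\]
and there is no error outside $\K$. In particular, $|\widetilde w_i||\widetilde y_i|\le(\varrho+Ch^p)|x_i|$. Step 1 of the proof of Theorem \ref{th:main} shows that the perturbed matrix $\ms B$ has $[\cdot]_*$ operator norm at most $1/2$.

In Step 2, the residual is unchanged outside $\K$. On $\K$ it becomes
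\[
r_i=(w_i\eta_i^+-\widetilde w_i\widetilde\eta_i^+)+\big(w_ig(y_i)-\widetilde w_ig(\widetilde y_i)\big)+\widetilde w_i\,(g-Tg)(\widetilde y_i).
\]
Write $g=x^\top\vec g$ with $\vec g\in[C_*^\nu]^d$, where $\nu\le k-1$ as before. Since $p>1$, the field $\vec g$ is H\"older with exponent $\min\{1,\nu/p\}$. Hence $|g(\widetilde y_i)-g(y_i)|\le Ch^{\min\{p,\nu\}}|x_i|$, and $[\ms r]_*\le C\RR_\nu(h)$. The error formula in \eqref{eq:error} gains the term $T(\bm\eta-\widetilde{\bm\eta})$, whose sectorial norm is at most $Ch^p$. This gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop:cluster}}
Since $p>1$, the functionals $(\delta_{a+\epsilon e}-\delta_a)/\epsilon$ converge in the dual norm of $\HH$ to $\delta_a':g\mapsto e^\top\nabla g(a)$. The functional $\delta_a'$ is linearly independent of the point evaluations at $a$ and at the other samples. So the interpolation projections $\Pi_\epsilon$ converge in norm to a finite-rank orthogonal projection $\Pi_0$, whose range contains the representers of $\delta_a$ and $\delta_a'$. With $w=w_{\Delta t}$,
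\[
Z^*\delta_a=w(a)\delta_a,\qquad Z^*\delta_a'=w(a)\e^{\chi\Delta t}\delta_a'+(e^\top\nabla w(a))\,\delta_a .
\]
Thus $Z^*\Pi_0$, and hence $\Pi_0Z$, has the eigenvalue $\e^{(\chi-\omega(a))\Delta t}>1$. A nonzero eigenvalue of a finite-rank operator persists under small perturbations in norm. Since $\ms A$ represents $\Pi_\epsilon Z$ on the range of $\Pi_\epsilon$, we get $r(\ms A)>1$ for small $\epsilon$. \qed

\end{document}
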